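\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\GTE}{\mathsf{GTE}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\LR}{\mathsf{LR}}
\newcommand{\TSR}{\mathsf{TSR}}
\newcommand{\CCR}{\mathsf{CCR}}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\err}{\mathcal E}
\newcommand{\free}{\mathsf f}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bbeta}{\boldsymbol\beta}

\title{Calibrated Customer Randomization in Two-Sided Platforms:\\
Root-$N$ Estimation at Every Market Balance with Unobserved Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

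\begin{abstract}
In the marketplace model of Johari, Li, Liskovich and Weintraub, customer-side, listing-side and two-sided randomization recover the global treatment effect only in limits of extreme market imbalance. We give a design that recovers it at every market balance. It allows arbitrary heterogeneity on both sides of the market and observes none of it. Customers are randomized to two concurrent arms, and each listing uses its own occupancy history to adjust how often it is shown to each arm. With $N$ listings and horizon $T$, the difference in booking rates between the arms has expected error $O(N^{-1/2}+e^{-cT^{1/3}})$, with constants that do not depend on the number of types. The mean field steady-state bias is therefore zero, and a polylogarithmic horizon suffices for root-$N$ accuracy. The cost is that some customers are shown no listings. Their share can be taken proportional to the size of the intervention, independently of market balance.
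\end{abstract}

\section{Introduction}

We study how a booking platform can measure the effect of launching a feature to its whole market. The target is the \emph{global treatment effect} ($\GTE$): the long-run booking rate when everyone has the feature, minus that rate when no one has it. An ordinary A/B test misses this target, because its two arms compete for the same listings or the same customers.

\citet{JLLW} related this bias to \emph{market balance}, the ratio $\lambda/\tau$ of the customer arrival rate to the rate at which booked listings are released. Their Theorems 3 and 4 show that customer-side randomization ($\CR$) is unbiased as $\lambda/\tau\to0$, and listing-side randomization ($\LR$) is unbiased as $\lambda/\tau\to\infty$. Their Corollary 1 shows that a suitably tuned two-sided randomization ($\TSR$) is unbiased in both limits. Between the limits a bias remains, which their heuristic corrections and the estimator of \citet{CS} reduce but do not remove.

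We remove it at every value of $\lambda/\tau$, in the same model. The idea is that an arm of a $\CR$ experiment books at the correct rate if it sees the inventory it would see after a full launch. The platform does not know that inventory. However, it is characterized by one linear equation per listing and arm, and the terms of the equation can be observed on the listing itself. Our contributions are as follows.

\medskip\noindent{\bf A design that uses no type information.}
Section \ref{sec:design} introduces \emph{calibrated customer randomization} ($\CCR$). Each listing holds two scores, which determine the probabilities that it is shown to treatment and control customers. The scores are updated from that listing's status alone. No utilities, segments or clusters are estimated.

\medskip\noindent{\bf No steady-state bias at any market balance.}
Theorem \ref{thm:main} bounds the error of the difference-in-means estimator under $\CCR$ in the finite stochastic market. The error vanishes if we let $N\to\infty$ and then $T\to\infty$, which is the limit in which \citet{JLLW} define bias. It is already $O(N^{-1/2})$ when $T$ is a large multiple of $\log^3N$. This holds even if every listing has its own type, so that no listing's parameters can be learned to that accuracy.

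\medskip\noindent{\bf What the improvement requires.}
$\CCR$ lies outside the $\TSR$ family: it is adaptive, it hides listings, and it leaves some customers unserved. Proposition \ref{prop:tsr} shows that no function of the $\TSR$ booking rates is unbiased at any fixed balance. Proposition \ref{prop:cost} bounds the unserved share independently of balance. If the intervention changes choice weights by at most $2\%$ and booking odds are at most $0.4$, a share of $1.8\%$ suffices.

\section{Related work}

\noindent{\bf Market balance and one-sided designs.}
\citet{LZJW} obtain analogues of the two limit theorems in a static matching model. \citet{JM} show, for a broad class of choice models in first-come, first-served markets, that randomizing the short side removes first-order bias. These unbiasedness results require the imbalance to diverge.

\medskip\noindent{\bf Two-sided randomization and debiased estimators.}
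Multiple randomization designs are surveyed by \citet{Bajari}. The closest result we know for a balanced market in the present model is that of \citet{CS}. For homogeneous markets with $\lambda=\tau$ and small effects, they determine when their double diagonal estimator is less biased than the naive $\TSR$ estimator, and show that both have first-order bias. \citet{Farias} and \citet{BDL} give first-order corrections for Markov chains and for centrally matched markets. \citet{WX} estimate equilibrium derivatives from small perturbations. Our result is not an expansion in the size of the intervention.

\medskip\noindent{\bf Other experimental designs.}
Budget and inventory splits \citep{LMK,NSS} share our aim of giving each arm its own copy of the market. They rely on a scaled-down market behaving like the full one. That fails here, since halving the listings halves their weight against the outside option. Switchback designs \citep{BSZ} separate the conditions in time. Like \citet{JLLW}, we consider designs that run both conditions at once; see Section \ref{sec:discussion}.

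\medskip\noindent{\bf Techniques.}
Local feedback that performs gradient descent on a global convex function is familiar from adaptive random access \citep{JW}, and is related to budget pacing \citep{BG}. Convexity in logarithmic coordinates is the idea behind Theorem 1 of \citet{JLLW}. From \citet{DDB} we take the view of constant-step stochastic gradient descent as a Wasserstein contraction whose stationary mean gradient is zero. \citet{MG} obtain such a contraction by assuming that the noise law is Lipschitz in Wasserstein distance; we randomize our updates to enforce that property. Our comparison with independent listings is a propagation-of-chaos coupling \citep{Sznitman}.

\section{A model of platform dynamics}

We use the Markov chain model of \citet{JLLW}, with arrival rates and outside options exactly proportional to $N$. We index parameters by listing, so that all listings may differ.

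\medskip\noindent{\bf Listings and customers.}
There are $N$ listings, each available or occupied. An occupied listing $\ell$ is released at exponential rate $\tau_\ell=\tau\nu_\ell$. Customers of type $\gamma$, from a finite set $\Gamma$, arrive in independent Poisson processes of rates $N\lambda\phi_\gamma$, where $\phi_\gamma>0$ and $\sum_\gamma\phi_\gamma=1$.

\medskip\noindent{\bf Customer choice.}
Let $z=0$ denote control and $z=1$ treatment. In condition $z$, a type $\gamma$ customer considers each available listing $\ell$ independently with probability $\alpha^z_{\gamma\ell}>0$. From her consideration set $A$ she books $\ell$ with probability
\[
\frac{v^z_{\gamma\ell}}{N\epsilon_\gamma+\sum_{j\in A}v^z_{\gamma j}},
\]
where $v^z_{\gamma\ell},\epsilon_\gamma>0$. With the remaining probability she books nothing. Define the \emph{weights} $w^z_{\gamma\ell}=\alpha^z_{\gamma\ell}v^z_{\gamma\ell}/\epsilon_\gamma$, and fix bounds
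\[
v^z_{\gamma\ell}/\epsilon_\gamma\le\bar w,\qquad 0<\underline\tau\le\tau_\ell\le\bar\tau .
\]

\medskip\noindent{\bf Mean field steady state.}
For a positive array $x=(x^z_\gamma)$, define the \emph{load} on listing $\ell$ and the booking rate by
\[
H^z_\ell(x)=\frac{\lambda}{\tau_\ell}\sum_\gamma\phi_\gamma w^z_{\gamma\ell}x^z_\gamma,
\qquad Q^z(x)=\lambda\sum_\gamma\phi_\gamma(1-x^z_\gamma).
\]
Suppose that the whole market is in condition $z$. In the mean field steady state, the availabilities $s^z_\ell$ and the no-booking probabilities $x^z_{*\gamma}$ satisfy
\begin{equation}\label{eq:global}
s^z_\ell=\frac1{1+H^z_\ell(x_*)},\qquad
\frac1{x^z_{*\gamma}}=1+\frac1N\sum_\ell w^z_{\gamma\ell}s^z_\ell .
\end{equation}
These are the flow balance equations of \citet[Theorem 1]{JLLW}, who show that they have a unique solution for any finite sets of types. The estimand is
\[
\GTE=Q^1(x_*)-Q^0(x_*).
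\]

\section{Experiments: Design and estimator}\label{sec:design}

\subsection{A calibration equation}

Suppose that a share $a$ of customers is assigned to arm $z$. Let $y$ be the probability that a given listing is available and shown to such a customer, and let $H$ be its load. By flow balance, arm $z$ occupies the listing with probability $aHy$. The first equation of \eqref{eq:global}, $y(1+H)=1$, therefore reads
\begin{equation}\label{eq:calib}
\P(\text{available and shown to arm }z)+\frac1a\,\P(\text{occupied by arm }z)=1 .
\end{equation}
No unknown parameter appears in \eqref{eq:calib}. Our design drives every listing towards this equation for both arms at once.

\subsection{Experimental design}

\noindent{\bf Scores.}
Choose $a\in(0,1/2)$ and $\bar b>0$. Each listing holds a score $b=(b^0,b^1)$ in the triangle
\[
\B=\{b\in\mathbb R_+^2:\ \min(b^0,b^1)\ge a(b^0+b^1),\ \ b^0+b^1\le\bar b\}.
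\]
When available, it is shown to a customer in arm $z$ with probability
\begin{equation}\label{eq:psi}
\psi^z(b)=\frac{e^{-b^z}}{1-2a+a(e^{-b^0}+e^{-b^1})}.
\end{equation}
To see that this is a probability, note that $b^z\ge\frac a{1-a}b^{1-z}$ on $\B$. Concavity of $1-e^{-t}$ gives $(1-a)(1-e^{-b^z})\ge a(1-e^{-b^{1-z}})$, which is equivalent to $\psi^z(b)\le1$.

\medskip\noindent{\bf Rounds.}
The experiment has an even number $K$ of rounds of length $L$, so $T=KL$, and a step size $\eta>0$. The \emph{status} of a listing is $\free$ if it is available, and $z$ if it is occupied by a customer of arm $z$. The initial inventory is arbitrary, and listings occupied at time zero are labelled by fair coins. All scores start at $b_{\ell,0}=(0,0)$, where nothing is hidden from either arm. Round $k=0,\dots,K-1$ proceeds as follows.
\begin{enumerate}
\item Each arriving customer is independently assigned to arm $0$ or arm $1$, with probability $a$ each. Otherwise she is shown no listings. A customer in arm $z$ is shown each available listing $\ell$ independently with probability $\psi^z(b_{\ell,k})$. She considers and chooses among the shown listings under condition $z$.
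\item At the end of the round, the platform records the status $X_\ell$ of each listing and computes $G(b_{\ell,k},X_\ell)$, where
\[
G^z(b,X)=a\psi^z(b)\mathbf 1\{X=\free\}+\mathbf 1\{X=z\}-a\ \in[-a,1-a].
\]
This is $a$ times a one-sample estimate of the discrepancy in \eqref{eq:calib}.
\item Independently for each listing, the platform draws $Z$ uniformly from $\{0,1\}$, and then draws $\zeta\in[-1,1]$ with density $t\mapsto\frac12(1+G^Z(b_{\ell,k},X_\ell)\,t)$. It sets
\[
b_{\ell,k+1}=\Pi(b_{\ell,k}+\eta\zeta\mathbf e_Z),
\]
where $\mathbf e_0,\mathbf e_1$ are the coordinate vectors and $\Pi$ is Euclidean projection onto $\B$.
\end{enumerate}
Every booking is honored, and inventory carries over between rounds.

\subsection{Estimator}

Let $M^z$ count the bookings of arm $z$ in the second halves of rounds $K/2,\dots,K-1$. These windows have total length $T/4$. We use the ordinary difference in booking rates,
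\[
\widehat{\GTE}{}^{\CCR}=\frac{M^1-M^0}{aNT/4}.
\]

\section{Analysis of bias}

Proofs of the numbered results are in Appendix \ref{app}.

\subsection{The limits of $\TSR$ estimators}

A $\TSR$ experiment treats a share $a_C$ of customers and a share $a_L$ of listings, and applies the intervention when both are treated. It reports the mean field steady-state rates $Q_{ij}$ at which customer group $i$ books listing group $j$. $\CR$ and $\LR$ are special cases. The following elementary observation explains why we change the design.

\begin{proposition}\label{prop:tsr}
For all $\lambda,\tau>0$ and all $a_C,a_L$, there are two mean field markets with these values of $\lambda,\tau$, and with $\nu\equiv1$, that have the same four rates $Q_{ij}$ but different values of $\GTE$.
\end{proposition}

\subsection{Theory: Error of $\CCR$ at every market balance}

The scores that solve \eqref{eq:calib} are $b^z_{*\ell}=-\log s^z_\ell$. We say that $(a,\bar b)$ has \emph{margin} $\kappa>0$ if, for every $\ell$, the disc of radius $\kappa$ about $b_{*\ell}$ lies in $\B$. Proposition \ref{prop:cost} below gives an explicit choice with positive margin in every market.

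\begin{theorem}\label{thm:main}
Suppose that $(a,\bar b)$ has margin $\kappa>0$. There are $c,C,\eta_0>0$, depending only on $(\lambda,\bar w,\underline\tau,\bar\tau,a,\bar b,\kappa)$, such that for all $N\ge1$, $L\ge1$, even $K\ge2$ and $0<\eta\le\eta_0$,
\[
\E\big|\widehat{\GTE}{}^{\CCR}-\GTE\big|\le C\left(N^{-1/2}+e^{-cL}+e^{-c/\eta}+e^{-c\eta K}\right).
\]
\end{theorem}

For an integer $n\ge1/\eta_0$, the choice
\begin{equation}\label{eq:tuning}
L=n,\qquad \eta=1/n,\qquad K=2n^2,\qquad T=2n^3
\end{equation}
gives error $O(N^{-1/2}+e^{-cT^{1/3}})$, after adjusting $c$. This yields the following strengthening of the limit theorems of \citet{JLLW}.

\begin{corollary}\label{cor:main}
Fix any market with finitely many types and any balance $\lambda/\tau\in(0,\infty)$. Let the listing type frequencies converge to positive limits as $N\to\infty$. Choose $(a,\bar b)$ with positive margin in the limiting market, and use \eqref{eq:tuning}. Then
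\[
\lim_{T\to\infty}\limsup_{N\to\infty}\E\big|\widehat{\GTE}{}^{\CCR}-\GTE\big|=0 .
\]
If $T/\log^3N\to\infty$, the expected error is $O(N^{-1/2})$.
\end{corollary}

The proof rests on three facts. First, the feedback is stable. Hiding a listing from one arm frees it for the other arm and diverts demand to other listings, so all $2N$ scores interact. With the rule \eqref{eq:psi}, however, their mean field drift is a negative gradient of a single strongly convex function.

Second, errors in individual scores cancel. We locate each score only to within order $\sqrt\eta$, which is far larger than $N^{-1/2}$ at a polylogarithmic horizon. But a stationary score has zero mean increment. So \eqref{eq:calib} holds on average over the score, apart from exponentially rare projections. In a large market, customers respond only to these averages.

Third, the finite market stays within $O(N^{-1/2})$ of a system of independent listings, and the contraction keeps this error from accumulating over rounds.

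\subsection{The cost of calibration}

\begin{proposition}\label{prop:cost}
Suppose that $|\log(w^1_{\gamma\ell}/w^0_{\gamma\ell})|\le\delta$ for all $\gamma,\ell$, and that $N^{-1}\sum_\ell w^z_{\gamma\ell}\le R$ for all $\gamma,z$. Then $(a,\bar b)$ has positive margin whenever
\[
0<a<\frac1{1+e^{(1+2R)\delta}},\qquad \bar b>2\log(1+\lambda\bar w/\underline\tau).
\]
If all weights are at least $\underline w>0$, the margin has a positive lower bound depending only on $(\lambda,\underline w,\bar w,\underline\tau,\bar\tau,\delta,R,a,\bar b)$.
\end{proposition}

Every market satisfies these hypotheses for some $\delta$ and $R$. Here $R$ bounds a customer's mean field odds of booking when all listings are available. The unserved share $1-2a$ can be any number in $(0,1)$ above
\[
\tanh\big((R+\tfrac12)\delta\big)\le(R+\tfrac12)\delta,
\]
whatever the market balance. The homogeneous simulations of \citet{JLLW} have $R\le0.4$ and a $25\%$ lift in utility, for which a share of $20\%$ suffices.

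Any design that reproduces both inventories with two equal arms needs such a share. Listing $\ell$ is then occupied a fraction $a(2-s^0_\ell-s^1_\ell)$ of the time, and must be available at least a fraction $\max_zs^z_\ell$. At $a=1/2$ this forces $s^0_\ell=s^1_\ell$.

\subsection{Discussion}\label{sec:discussion}

\noindent{\bf The rate.}
At horizon $T\asymp\log^3N$, no design that chooses which listings to show, and in which condition, improves the worst-case rate by more than a factor of order $\log^{3/2}N$. To see this, take a homogeneous market with $\alpha=\epsilon=\nu=v^0=1$ and $v^1\in\{1,e^\delta\}$, where $\delta=(\lambda NT)^{-1/2}\le1$. Given what she is shown, a customer's two possible choice laws differ by an exponential tilt of an indicator. By Hoeffding's lemma their Kullback--Leibler divergence is at most $\delta^2/8$. By the chain rule and Pinsker's inequality, the two experiments are within $1/4$ in total variation. The steady-state rate solves $Q=v(\lambda-Q)(1-Q/\tau)$, so it has positive derivative in $v$, and the two values of $\GTE$ differ by order $\delta$. Every estimator thus has expected error at least of order $(NT)^{-1/2}$ in one of the two markets.

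\medskip\noindent{\bf Concurrent arms.}
In a stationary model, one could also run global control and then global treatment. Platforms prefer concurrent arms because that comparison confounds the intervention with changes in demand. $\CCR$ keeps the basic protection of an A/B test. If the intervention changes nothing, the experiment is symmetric in the arm labels, so the estimator has mean zero even under time-varying arrival rates. Theorem \ref{thm:main} itself assumes stationary demand.

\section{Conclusion}

Extreme market imbalance is not needed to eliminate interference bias, provided the platform can control which listings each arm sees. One feedback rule per listing then recovers the global treatment effect at the root-$N$ rate, with no information about types.

Our constants are not optimized. They depend on market balance and deteriorate as $a\to1/2$ or $\kappa\to0$, so we make no claim that $\CCR$ has lower error than $\TSR$ at short horizons. Other open questions are the construction of confidence intervals, the use of spare inventory for the unserved customers, and the extension beyond mixtures of logit models.

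\appendix
\section{Proofs}\label{app}

In Sections \ref{a1}--\ref{a4}, the positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the parameters listed in Theorem \ref{thm:main}. We take $\eta_0$ small enough in terms of the same parameters.

\subsection{A convex potential}\label{a1}

For a score $b\in\B$ and loads $H\in\mathbb R_+^2$, put
\[
D(b,H)=1-2a+a\sum_ze^{-b^z}(1+H^z),\qquad y^z(b,H)=\frac{e^{-b^z}}{D(b,H)}.
\]
The \emph{ideal chain} of listing $\ell$ moves from $\free$ to $z$ at rate $a\tau_\ell\psi^z(b)H^z$, and back at rate $\tau_\ell$. In stationarity, $\P(\free)=D(b,0)/D(b,H)$. Hence $\psi^z\P(\free)=y^z\le1$ and $\P(z)=aH^zy^z$. The stationary mean of $G^z$ is therefore
\begin{equation}\label{eq:g}
g^z(b,H)=a\big[(1+H^z)y^z(b,H)-1\big]
=-\frac{\partial}{\partial b^z}\big[\log D(b,H)+a(b^0+b^1)\big].
\end{equation}

A \emph{profile} $\bb=(b_\ell)_{\ell\le N}$ is a family of $\B$-valued random variables on an auxiliary probability space. We write $\langle\cdot\rangle$ for the average over $\ell$ and over that space, and $\|\bb\|^2=\langle\tau_\ell|b_\ell|^2\rangle$. A vector in $\B^N$ is a profile without auxiliary randomness. In particular, $\langle\cdot\rangle$ never averages over the randomness of the experiment.

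Let $\X=[1/(1+\bar w),1]^{\Gamma\times\{0,1\}}$ and $|x|_\phi^2=\sum_{\gamma,z}\phi_\gamma(x^z_\gamma)^2$. On $\X$, the maps $H_\ell$ and $Q^z$ are bounded by $C$ and are $C$-Lipschitz for $|\cdot|_\phi$. The maps $y$ and $g$ are $C$-Lipschitz on $\B\times[0,\lambda\bar w/\underline\tau]^2$. Define the residuals
\begin{align*}
r^z_\gamma(\bb,x)&=x^z_\gamma\Big(1+\big\langle w^z_{\gamma\ell}\,y^z(b_\ell,H_\ell(x))\big\rangle\Big)-1,\\
r^z_{*\gamma}(x)&=x^z_\gamma\Big(1+\big\langle w^z_{\gamma\ell}/(1+H^z_\ell(x))\big\rangle\Big)-1.
\end{align*}
The equation $r(\bb,x)=0$ describes the mean field steady state of the experiment with frozen scores. Equation \eqref{eq:global} says that $r_*(x_*)=0$, and implies $x_*\in\X$.

\begin{lemma}\label{lem:convex}
For each profile $\bb$, the equation $r(\bb,x)=0$ has a unique positive solution $x(\bb)$, and $x(\bb)\in\X$. Write $\bg(\bb)_\ell=g(b_\ell,H_\ell(x(\bb)))$. For all $x\in\X$, all profiles $\bb,\bb'$ on a common space, and all $b,b'\in\B$:
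\begin{enumerate}
\item[(a)] $|x-x(\bb)|_\phi\le C|r(\bb,x)|_\phi$ and $|x-x_*|_\phi\le C|r_*(x)|_\phi$.
\item[(b)] $|x(\bb)-x(\bb')|_\phi\le C\langle|b_\ell-b'_\ell|\rangle$ and $\|\bg(\bb)-\bg(\bb')\|\le C\|\bb-\bb'\|$.
\item[(c)] $\big\langle\tau_\ell(\bg(\bb)_\ell-\bg(\bb')_\ell)\cdot(b_\ell-b'_\ell)\big\rangle\le-c\|\bb-\bb'\|^2$.
\item[(d)] $\big(g(b,H_\ell(x))-g(b',H_\ell(x))\big)\cdot(b-b')\le-c|b-b'|^2$ for every $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=\log x$ coordinatewise, and define
\[
J(\bb,u)=a\lambda\sum_{\gamma,z}\phi_\gamma\big(e^{u^z_\gamma}-u^z_\gamma\big)
+\Big\langle\tau_\ell\big[\log D(b_\ell,H_\ell(e^u))+a(b^0_\ell+b^1_\ell)\big]\Big\rangle .
\]
Differentiation gives $\partial J/\partial u^z_\gamma=a\lambda\phi_\gamma r^z_\gamma(\bb,e^u)$.

\emph{Step 1: Joint convexity.} The function $D(b,H_\ell(e^u))$ is a positive combination of exponentials of linear functions of $(b,u)$. Along a line with direction $(\dot b,\dot u)$, the second derivative of its logarithm is $\sum_{i<j}p_ip_j(m_i-m_j)^2\ge0$, where $p_i$ is the share of the $i$th term and $m_i$ is the slope of its exponent. Keep only the pairs formed by the constant term $1-2a$ and the terms $ae^{-b^z}$. For $b\in\B$ and $e^u\in\X$ this gives
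\[
(\log D)''\ge\frac{a(1-2a)e^{-\bar b}}{D^2}\,|\dot b|^2\ge c|\dot b|^2 .
\]
Taking $\dot u=0$ and using \eqref{eq:g} proves (d). On the same domain,
\begin{equation}\label{eq:hess}
J''\ge c\|\dot{\bb}\|^2+\frac{a\lambda}{1+\bar w}|\dot u|_\phi^2 .
\end{equation}

\emph{Step 2: The solution and its stability.} The function $J(\bb,\cdot)$ is strictly convex everywhere. It is coercive because $D\ge1-2a$. It therefore has exactly one critical point, and $x(\bb)\in\X$ because $0\le y^z\le1$. With $u'=\log x(\bb)$, inequality \eqref{eq:hess} gives
\[
\frac{|u-u'|_\phi^2}{1+\bar w}\le\sum_{\gamma,z}\phi_\gamma r^z_\gamma(\bb,x)(u-u')^z_\gamma\le|r(\bb,x)|_\phi\,|u-u'|_\phi .
\]
Since $|x-x(\bb)|_\phi\le|u-u'|_\phi$, the first part of (a) follows. For the second part, repeat the argument with $\log D$ replaced by $a\sum_z\log(1+H^z_\ell(e^u))$, which is also convex in $u$.

For (b), apply (a) at $x=x(\bb')$, where each coordinate of $r(\bb,x)=r(\bb,x)-r(\bb',x)$ is $O(\langle|b_\ell-b'_\ell|\rangle)$. The bound on $\bg$ then follows from the Lipschitz bounds on $g$ and $H_\ell$.

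\emph{Step 3: Monotonicity.} Restrict $J$ to the segment from $(\bb',\log x(\bb'))$ to $(\bb,\log x(\bb))$. The gradient in $u$ vanishes at both ends. By \eqref{eq:g}, the derivative along the segment therefore increases between the ends by minus the left side of (c). Now \eqref{eq:hess} gives (c).
\end{proof}

At the scores $b^z_{*\ell}=\log(1+H^z_\ell(x_*))$ and loads $H_\ell(x_*)$, we have $D=1$ and $y^z=s^z_\ell$. Thus
\begin{equation}\label{eq:star}
x(\bb_*)=x_*,\qquad \bg(\bb_*)=0 .
\end{equation}

\subsection{Stationary scores in the mean field}

For $|p|\le1-a$, let $F_p(t)=(t+1)/2+p(t^2-1)/4$. This is the distribution function of the density $(1+pt)/2$ on $[-1,1]$, which has mean $p/3$. The density is at least $a/2$, so $F_p^{-1}(U)$ is $C$-Lipschitz in $(p,U)$. Also, $F_p$ is affine in $p$, so a mixture over a random $p$ has distribution function $F_{\E p}$.

A \emph{seed} is a pair $\omega=(Z,U)\in\{0,1\}\times[0,1]$. For $g\in[-a,1-a]^2$, define
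\[
\xi(g,\omega)=F^{-1}_{g^Z}(U)\,\mathbf e_Z,\qquad \Phi(b,g,\omega)=\Pi\big(b+\eta\,\xi(g,\omega)\big).
\]
Then $|\xi|\le1$, and $\Phi$ is $C\eta$-Lipschitz in $(g,U)$. For a uniform seed, $\E\xi(g,\omega)=g/6$. Since $\Pi$ is nonexpansive,
\begin{equation}\label{eq:step}
\E_\omega|\Phi(b,g,\omega)-\Phi(b',g',\omega)|^2
\le|b-b'|^2+\frac\eta3(g-g')\cdot(b-b')+C\eta^2|g-g'|^2 .
\end{equation}

\begin{lemma}\label{lem:stat}
For $\eta\le\eta_0$ there is a profile $\bbeta$ with the following properties. Let $x_\infty=x(\bbeta)$ and $h_\ell=H_\ell(x_\infty)$. The law $\pi_\ell$ of $\beta_\ell$ is invariant under $b\mapsto\Phi(b,g(b,h_\ell),\omega)$ with an independent uniform seed, and
\[
|x_\infty-x_*|_\phi\le Ce^{-c/\eta}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Existence.} The array $x(\bb)$ depends only on the marginal laws of $\bb$. Hence $b_\ell\mapsto\Phi(b_\ell,\bg(\bb)_\ell,\omega)$ defines a map on $N$-tuples of laws on $\B$. Give these tuples the complete metric $(N^{-1}\sum_\ell\tau_\ell W_2(\pi_\ell,\pi'_\ell)^2)^{1/2}$, where $W_2$ is the quadratic Wasserstein distance. Couple two tuples optimally and use common seeds. By \eqref{eq:step} and Lemma \ref{lem:convex}(b,c), the squared distance is multiplied by at most $1-c\eta+C\eta^2<1$. The Banach fixed point theorem gives $(\pi_\ell)$.

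\emph{Step 2: A first bound.} Let $\beta_\ell^+$ be the update of $\beta_\ell$, and put $\xi_\ell=\xi(g(\beta_\ell,h_\ell),\omega)$. Define
\[
V_\ell=|\beta_\ell-b_{*\ell}|^2,\qquad V_\ell^+=|\beta^+_\ell-b_{*\ell}|^2,\qquad Y_\ell=2(\beta_\ell-b_{*\ell})\cdot\xi_\ell .
\]
Then $V^+_\ell$ has the same law as $V_\ell$, and
\begin{equation}\label{eq:V}
V_\ell^+\le V_\ell+\eta Y_\ell+\eta^2 .
\end{equation}
Take expectations and average with weights $\tau_\ell$. Lemma \ref{lem:convex}(c) and \eqref{eq:star} give $\|\bbeta-\bb_*\|^2\le C\eta$. Lemma \ref{lem:convex}(b) then gives $|h_\ell-H_\ell(x_*)|\le C\sqrt\eta$ for every $\ell$.

\emph{Step 3: Projections are rare.} Fix $\ell$ and drop the index. By Lemma \ref{lem:convex}(d), \eqref{eq:star} and Step 2,
\[
\E[Y\mid\beta]\le-cV+C\sqrt{\eta V}\le-c_1V+C\eta
\]
for a constant $c_1>0$. Given $\beta$, the variable $Y$ lies in an interval of length $4\sqrt V$. Put $t=c_1/4$. Hoeffding's lemma and \eqref{eq:V} give
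\[
\E\big[e^{tV^+/\eta}\mid\beta\big]\le\exp\big(tV/\eta-tc_1V+2t^2V+C\eta\big)
=e^{C\eta}\big(e^{tV/\eta}\big)^{1-c_1\eta/2}.
\]
The number $m=\E e^{tV/\eta}$ is finite because $\B$ is compact. Stationarity and Jensen's inequality give $m\le e^{C\eta}m^{1-c_1\eta/2}$, so $m\le C$. Therefore $\P(V>\kappa^2/4)\le Ce^{-c/\eta}$.

\emph{Step 4: Calibration holds on average.} Take $\eta_0\le\kappa/2$. The vector $\beta^+-\beta-\eta\xi$ has norm at most $\eta$, and it vanishes when $V\le\kappa^2/4$. Since $\E\beta^+=\E\beta$, we obtain $|\E g(\beta_\ell,h_\ell)|\le Ce^{-c/\eta}$. The loads $h_\ell$ are deterministic, so \eqref{eq:g} turns this into
\[
\E y^z(\beta_\ell,h_\ell)=\frac1{1+h^z_\ell}+O(e^{-c/\eta}).
\]
Hence each coordinate of $r_*(x_\infty)=r_*(x_\infty)-r(\bbeta,x_\infty)$ is $O(e^{-c/\eta})$. Lemma \ref{lem:convex}(a) completes the proof.
\end{proof}

\subsection{One round in the finite market}

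\begin{lemma}\label{lem:round}
Freeze the scores at $\bb\in\B^N$, let $x=x(\bb)$, and start the market from any statuses. The status process $X(t)$ can be coupled with independent stationary ideal chains $\tilde X_\ell(t)$, with scores $b_\ell$ and loads $H_\ell(x)$, so that for all $\ell$ and $t$,
\[
\P\big(X_\ell(t)\ne\tilde X_\ell(t)\big)\le C(N^{-1/2}+e^{-ct}).
\]
For $L\ge1$, the number $M$ of arm $z$ bookings in $[L/2,L]$ satisfies
\[
\E\big|2M/(aNL)-Q^z(x)\big|\le C(N^{-1/2}+e^{-cL}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Booking rates.} For a class $i=(\gamma,z)$ and a set $A$ of listings, put
\[
\lambda_i=a\lambda\phi_\gamma,\qquad m_{i\ell}=\psi^z(b_\ell)w^z_{\gamma\ell},\qquad S_i(A)=\frac1N\sum_{j\in A}m_{ij}.
\]
When the available set is $A$, call $\lambda_im_{i\ell}/(1+S_i(A))$ the \emph{nominal rate} at which class $i$ books $\ell\in A$.

The true rate is $\lambda_im_{i\ell}\E[1/(1+S')]$. Here $S'$ is the sum of $v^z_{\gamma j}/(N\epsilon_\gamma)$ over a consideration set conditioned to contain $\ell$. The other listings enter that set independently, so $\E|S'-S_i(A)|\le2\bar w/\sqrt N$.

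In the ideal chains we may take class $i$ to book at rate $\lambda_im_{i\ell}x^z_\gamma$. Let $\tilde A$ be their available set. The equation $r(\bb,x)=0$ says that $1/x^z_\gamma=1+\E S_i(\tilde A)$, and $S_i(\tilde A)$ has variance at most $\bar w^2/N$.

Thus in each system, at each time and for each listing, the absolute deviations from that system's nominal rates, summed over $i$, have expectation $O(N^{-1/2})$.

\emph{Step 2: Disagreements do not multiply.} Give listing $\ell$ one clock of rate $\tau_\ell$, which sets its status to $\free$ in both systems. If $\ell\in A\cap\tilde A$, let class $i$ book it in both systems at the smaller of its two rates, and in one system at the excess rate. All other bookings occur separately. This preserves the law of each system.

Let $d=|A\triangle\tilde A|$. Releases reduce $d$ at rate at least $\underline\tau d$. For a class $i$, let $S,S',S''$ now denote the values of $S_i$ on $A\cap\tilde A$, $A\setminus\tilde A$ and $\tilde A\setminus A$. At nominal rates, the class contributes to the drift of $d$ the amount
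\[
N\lambda_i\left[\frac{S\,|S'-S''|}{(1+S+S')(1+S+S'')}-\frac{S'}{1+S+S'}-\frac{S''}{1+S+S''}\right].
\]
This is nonpositive: if $S'\ge S''$, the first fraction is at most the second, and otherwise it is at most the third. With Step 1, we get $\frac{\mathrm d}{\mathrm dt}\E d\le-\underline\tau\,\E d+C\sqrt N$. Hence
\begin{equation}\label{eq:d}
\E d(t)/N\le e^{-\underline\tau t}+CN^{-1/2}.
\end{equation}

\emph{Step 3: Individual listings and counts.} The two statuses of $\ell$ can begin to differ only through an unmatched booking while both are $\free$. Since $|S_i(A)-S_i(\tilde A)|\le\bar wd/N$, the expected rate of such bookings is at most $C(\E d/N+N^{-1/2})$. The release clock restores agreement. So the disagreement probability $p(t)$ satisfies
\[
p'(t)\le-\underline\tau p(t)+C(e^{-\underline\tau t}+N^{-1/2}),
\]
which proves the first claim.

The booking intensity of arm $z$, divided by $aN$, equals $\lambda\sum_\gamma\phi_\gamma S_i(A)/(1+S_i(A))+O(N^{-1/2})$. By Step 1 and \eqref{eq:d}, its expected distance from $Q^z(x)$ is $O(N^{-1/2}+e^{-ct})$. The count $M$ minus its integrated intensity has mean zero and variance at most $a\lambda NL/2$. The second claim follows.
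\end{proof}

The same proof applies to a single arm with share one, $\psi\equiv1$ and $x=x_*$. The stationary booking rate per listing of the finite market under global condition $z$ is therefore $Q^z(x_*)+O(N^{-1/2})$. So Theorem \ref{thm:main} also holds with the finite market's own treatment effect as the target.

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{a4}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\err=N^{-1/2}+e^{-cL}$, with $c$ from Lemma \ref{lem:round}. Take $\pi_\ell,h_\ell,x_\infty$ from Lemma \ref{lem:stat}. Write $\bb_k$ for the scores in round $k$. Let $\mathcal F_k$ contain the history up to the start of that round, including all coupling variables from earlier rounds and the initial values $\beta_{\ell,0}$ drawn below. In this proof, $x(\cdot)$, $r$, $\bg(\cdot)$ and $\|\cdot\|$ are applied to realized vectors in $\B^N$.

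\emph{Step 1: Representing the updates by seeds.} Given $\mathcal F_k$, apply Lemma \ref{lem:round} to round $k$, and let $X_\ell,\tilde X_\ell$ be the final statuses. Put
\[
\hat g_\ell=\E[G(b_{\ell,k},X_\ell)\mid\mathcal F_k],\qquad
g_\ell=\E[G(b_{\ell,k},\tilde X_\ell)\mid\mathcal F_k]=\bg(\bb_k)_\ell .
\]
Then $|\hat g_\ell-g_\ell|\le C\err$. Draw fresh independent uniform seeds $(Z_\ell,U^\circ_\ell)$. Realize the platform's draw as $\zeta_\ell=F_p^{-1}(U_\ell^\circ)$ with $p=G^{Z_\ell}(b_{\ell,k},X_\ell)$. Define $\tilde\zeta_\ell$ in the same way from $\tilde X_\ell$, with the same seed. Finally set
\[
U_\ell=F_{\hat g_\ell^{Z_\ell}}(\zeta_\ell),\quad
\tilde U_\ell=F_{g_\ell^{Z_\ell}}(\tilde\zeta_\ell),\quad
\omega_{\ell,k}=(Z_\ell,U_\ell),\quad
\tilde\omega_{\ell,k}=(Z_\ell,\tilde U_\ell).
\]
Conditionally on $\mathcal F_k$, these have three properties.
\begin{enumerate}
\item[(i)] Each $\omega_{\ell,k}$ is uniform, by the mixture property of $F_p$. Moreover $b_{\ell,k+1}=\Phi(b_{\ell,k},\hat g_\ell,\omega_{\ell,k})$. These seeds need not be independent across listings.
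\item[(ii)] The $\tilde\omega_{\ell,k}$ are uniform for the same reason. They are independent across listings, because the $\tilde X_\ell$ are.
\item[(iii)] $\E[\,|U_\ell-\tilde U_\ell|\mid\mathcal F_k]\le C\err$. Indeed, if $X_\ell=\tilde X_\ell$, then $\zeta_\ell=\tilde\zeta_\ell$ and $|U_\ell-\tilde U_\ell|\le|\hat g_\ell-g_\ell|$.
\end{enumerate}

\emph{Step 2: Two reference processes.} Draw $\beta_{\ell,0}=\tilde\beta_{\ell,0}$ from $\pi_\ell$, independently across listings, and define
\[
\beta_{\ell,k+1}=\Phi\big(\beta_{\ell,k},g(\beta_{\ell,k},h_\ell),\omega_{\ell,k}\big),\qquad
\tilde\beta_{\ell,k+1}=\Phi\big(\tilde\beta_{\ell,k},g(\tilde\beta_{\ell,k},h_\ell),\tilde\omega_{\ell,k}\big).
\]
By (ii) and invariance, for each $k$ the $\tilde\beta_{\ell,k}$ are independent with laws $\pi_\ell$. Each coordinate of $r(\tilde{\bbeta}_k,x_\infty)$ therefore has mean zero and variance at most $C/N$. Lemma \ref{lem:convex}(a) gives $\E|x(\tilde{\bbeta}_k)-x_\infty|_\phi\le CN^{-1/2}$.

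By (iii), replacing $\omega_{\ell,k}$ with $\tilde\omega_{\ell,k}$ in the first recursion changes its output by at most $C\eta\err$ in expectation. With this common seed, \eqref{eq:step}, Lemma \ref{lem:convex}(d) and Jensen's inequality give a contraction. Thus
\[
\E|\beta_{\ell,k+1}-\tilde\beta_{\ell,k+1}|\le(1-c\eta)\,\E|\beta_{\ell,k}-\tilde\beta_{\ell,k}|+C\eta\err ,
\]
and so $\E|\beta_{\ell,k}-\tilde\beta_{\ell,k}|\le C\err$ for all $k$. By Lemma \ref{lem:convex}(b),
\begin{equation}\label{eq:ref}
\E|x(\bbeta_k)-x_\infty|_\phi\le C\err .
\end{equation}

\emph{Step 3: The scores track the reference.} Let $\Delta_k=\|\bb_k-\bbeta_k\|$. In the update of $\bb_k$, replace $\hat g_\ell$ by $\bg(\bb_k)_\ell$. In the update of $\bbeta_k$, replace $g(\beta_{\ell,k},h_\ell)$ by $\bg(\bbeta_k)_\ell$. Applying $\Phi$ listing by listing, the triangle inequality gives
\[
\Delta_{k+1}\le\big\|\Phi(\bb_k,\bg(\bb_k),\omega_k)-\Phi(\bbeta_k,\bg(\bbeta_k),\omega_k)\big\|
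+C\eta\big(\err+|x(\bbeta_k)-x_\infty|_\phi\big).
\]
The square of the first term is a sum over listings, so its conditional mean depends only on the marginal laws of the seeds. By (i), \eqref{eq:step} and Lemma \ref{lem:convex}(b,c), that mean is at most $(1-c\eta)\Delta_k^2$. Conditional Jensen and \eqref{eq:ref} now give
\[
\E\Delta_{k+1}\le(1-c\eta)\E\Delta_k+C\eta\err .
\]
Since $\Delta_0\le C$, we conclude that $\E\Delta_k\le C(e^{-c\eta k}+\err)$.

\emph{Step 4: Completing the proof.} Combining Step 3, Lemma \ref{lem:convex}(b), \eqref{eq:ref} and Lemma \ref{lem:stat},
\[
\E|x(\bb_k)-x_*|_\phi\le C(\err+e^{-c\eta k}+e^{-c/\eta}).
\]
Let $M^z_k$ count arm $z$ bookings in the second half of round $k$. By the second claim of Lemma \ref{lem:round} and the Lipschitz bound on $Q^z$, the same bound holds for $\E|2M^z_k/(aNL)-Q^z(x_*)|$. The estimator is the average of $2(M^1_k-M^0_k)/(aNL)$ over $K/2\le k<K$, so the theorem follows.
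\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Evaluate the residual $r_*$ of the $N$th market at the steady state of the limiting market. It tends to zero, so the steady states converge by Lemma \ref{lem:convex}(a). Hence the treatment effects converge, and the margin is bounded below for large $N$. Both claims follow from Theorem \ref{thm:main} and \eqref{eq:tuning}.
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:tsr}]
Let $\mu=\lambda/\tau$ and $q(t)=t/(1+t)$. Take one customer type and three listing types, of masses $1/2,1/4,1/4$. The intervention raises the weight of type 1 from $w^0=1$ to $w^1=2$. It leaves the other weights $w_2,w_3$ unchanged.

In market I, let $w_2=w_3=1$. Let $\bar x$ be the average no-booking probability in its $\TSR$ steady state. Types 2 and 3 then have occupancy $q(\mu\bar x)$ in both listing groups. In market II, choose $w_2\ne w_3$ so that $q(\mu w_2\bar x)$ and $q(\mu w_3\bar x)$ have average $q(\mu\bar x)$.

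Per unit mass, an unaffected type of weight $w$ has available weight $w(1-q(\mu w\bar x))=q(\mu w\bar x)/(\mu\bar x)$. So the available weight of types 2 and 3 together, in each listing group, is the same in both markets. The no-booking probabilities and type 1 availabilities of market I therefore also solve the steady-state equations of market II. By uniqueness, the rates $Q_{ij}$ agree.

Under global condition $z$, the no-booking probability $x^z$ is the zero of the strictly increasing function
\[
f^z(x)=\mu(x-1)+\tfrac12q(\mu w^zx)+\tfrac14q(\mu w_2x)+\tfrac14q(\mu w_3x).
\]
In the experiment, every type 1 listing has load between $\mu\bar x$ and $2\mu\bar x$. Total flow balance gives $f^0(\bar x)\le0\le f^1(\bar x)$. So $x^1\le\bar x\le x^0$ in both markets, and $x^1<x^0$ because $f^1>f^0$.

Multiplying a load by $t$ sends an occupancy $p$ to $tp/(1+(t-1)p)$. This is strictly concave in $p$ for $t>1$, and strictly convex for $0<t<1$. Thus $f^z_{\rm II}<f^z_{\rm I}$ above $\bar x$, and $f^z_{\rm II}>f^z_{\rm I}$ on $(0,\bar x)$. It follows that $x^0_{\rm II}\ge x^0_{\rm I}$ and $x^1_{\rm II}\le x^1_{\rm I}$, with at least one inequality strict. So $\GTE=\lambda(x^0-x^1)$ is larger in market II.
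\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Write $H^z_\ell=H^z_\ell(x_*)$, and let
\[
d_H=\max_\ell|\log(H^1_\ell/H^0_\ell)|,\qquad d_x=\max_\gamma|\log(x^1_{*\gamma}/x^0_{*\gamma})|.
\]
The definition of the loads gives $d_H\le\delta+d_x$. By \eqref{eq:global}, $|\log(s^1_\ell/s^0_\ell)|\le d_H$. So for each $\gamma$, the two sums $N^{-1}\sum_\ell w^z_{\gamma\ell}s^z_\ell$ have logarithms within $\delta+d_H$ of each other, and both sums are at most $R$. The slope of $\log(1+e^t)$ is at most $R/(1+R)$ when $e^t\le R$. Hence $d_x\le\frac R{1+R}(\delta+d_H)$, and the two inequalities give $d_H\le(1+2R)\delta$.

Put $k=e^{(1+2R)\delta}$. Since $\log(1+kH)\le k\log(1+H)$, the two positive coordinates of $b_{*\ell}$ are within a factor $k$ of each other. Therefore
\[
\frac{\min_zb^z_{*\ell}}{b^0_{*\ell}+b^1_{*\ell}}\ge\frac1{1+k}>a,\qquad
b^0_{*\ell}+b^1_{*\ell}\le2\log(1+\lambda\bar w/\underline\tau)<\bar b .
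\]
So the finitely many points $b_{*\ell}$ are interior to $\B$. If all weights are at least $\underline w$, then also $H^z_\ell\ge\lambda\underline w/(\bar\tau(1+R))$. The points then lie in a compact subset of the interior that depends only on the stated parameters.
\end{proof}

\end{document}
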